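# Clustering under the Kullback–Leibler Divergence within a Factor $O(\sqrt{\log n})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning $n$ probability distributions into $k$ groups of least Kullback–Leibler cost is the basic problem of information-theoretic clustering. For unrestricted inputs, the best published polynomial-time guarantee is the $O(\log n)$ approximation that Chaudhuri and McGregor obtained in 2008. We give a randomized polynomial-time algorithm with ratio $O(\sqrt{\log n})$. The guarantee is purely multiplicative, uses at most $k$ clusters, and holds for every $k$ and every alphabet size, with no lower bound on the probabilities. The proof divides a near-optimal clustering into condensed and dispersed clusters. The former are recovered by a Hellinger clustering that respects local density. The latter are covered by Bayesian predictive distributions, which are mixed into the centers with small weights.

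## 1 Introduction

Many objects in machine learning are probability distributions. A word is described by the contexts in which it occurs, a document by its word frequencies, and a value of a categorical feature by the conditional law of the label. The natural way to group such objects is to lose as little mutual information as possible. This leads to $k$-means with the squared Euclidean distance replaced by the Kullback–Leibler (KL) divergence. The same objective underlies distributional word clustering [18], the hard information bottleneck [20] and feature clustering [12], and it is a principal example of Bregman clustering [4].

Euclidean $k$-means has constant-factor approximations, but much less is known for the KL objective. The problem is NP-hard [1] and APX-hard [8]. For fixed $k$, approximation schemes are available when all probabilities are bounded away from zero [2, 15], in which case the divergence is comparable to a squared norm. A ratio of $O(\log^2\min\{k,d\})$, with $d$ the alphabet size, is known for entropy impurity [9]. That objective adds the entropies of the inputs to the cost, so its guarantees do not transfer to the KL objective. For arbitrary inputs, Chaudhuri and McGregor [7] obtained the ratio $O(\log n)$ by clustering in the Hellinger distance. To our knowledge, it has remained open whether any polynomial-time algorithm achieves $o(\log n)$; see [8] for an account of the gap.

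There are two obstacles. First, a group of points may have a good KL center that is hard to detect from their Hellinger distances. Second, a point that joins a much larger group may pay the logarithm of the size ratio. A center serving many tightly packed points cannot be moved to accommodate it, and opening another center may exceed the budget $k$. Additive guarantees do not resolve the question, since mixing every input with a common new symbol shrinks all costs by an arbitrary factor.

This work overcomes both obstacles at a total loss of $O(\sqrt{\log n})$.

**Contributions.** Our main result is the approximation algorithm of Theorem 1. It rests on three ingredients.

First, we construct a Hellinger clustering in which every point either has a center of comparable local density or is already served well (Lemma 2). The construction adapts the primal–dual method of Jain and Vazirani [14], with penalties as in [6] and local radii in the style of Mettu and Plaxton [16].

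Second, we show that this clustering handles all but a controlled number of the clusters of a near-optimal solution (Lemma 3). We use the familiar alternative that either centers can be spared or clusters are well separated [3, 10].

Third, we cover each remaining cluster by $e^{O(\sqrt{\log n})}$ efficiently generated candidates (Lemma 4). This combines the classical risk bound for Bayesian prediction [21] with conditioning on a random number of samples [19] and a change of measure in the spirit of [13]. The candidates are then packed into $k$ centers in such a way that the losses of the three ingredients add rather than multiply.

## 2 Background

This section states the problem and introduces a family of divergences lying between the Hellinger distance and the KL divergence. Logarithms are natural unless marked otherwise. We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$.

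### 2.1 Kullback–Leibler clustering

**Definition 1 (KL $k$-means).** Let $P$ be a collection of $n$ probability vectors on $\{1,\dots,d\}$, where repeated vectors count as distinct points. For a nonempty $A\subseteq P$ with mean $m(A)$, put
$$\operatorname{cost}(A)=\sum_{x\in A}\mathrm{KL}(x\,\|\,m(A)),\qquad \mathrm{KL}(p\,\|\,q)=\sum_i p_i\log\frac{p_i}{q_i}.$$
The cost of a partition is the sum of the costs of its parts. We denote by $\mathrm{OPT}_j$ the least cost of a partition of $P$ into at most $j$ parts, and write $\mathrm{OPT}=\mathrm{OPT}_k$.

The mean is the best center for a cluster, because every probability vector $q$ satisfies
$$\sum_{x\in A}\mathrm{KL}(x\,\|\,q)=\operatorname{cost}(A)+|A|\,\mathrm{KL}(m(A)\,\|\,q).\tag{1}$$

Since the objective involves logarithms, we count operations in the real RAM model, with elementary functions and uniform random numbers at unit cost.

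### 2.2 Truncated divergences

Let $h(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ be the squared Hellinger distance. It is convex in each argument and satisfies $h\le\mathrm{KL}$. As the square of a metric, it obeys
$$h(p^{0},p^{j})\le j\,\bigl(h(p^{0},p^{1})+\dots+h(p^{j-1},p^{j})\bigr).$$
We use these facts without comment. All balls and radii below refer to $h$.

Throughout, we set
$$L=\max\{L_0,\sqrt{\log 2n}\},\qquad R=L^2,\qquad \Lambda=e^{L}.$$
Here $L_0$ is an absolute constant, large enough for the finitely many inequalities of the form $C\le L$ or $CL^j\le\Lambda$ used below. The constants hidden in $\lesssim$ do not depend on $L_0$.

**Definition 2 (Truncated divergence).** For $\tau\in(0,\infty]$, let
$$X_\tau(p,q)=\sum_{i:\,p_i>4q_i}p_i\min\Bigl\{\tau,\log\frac{p_i}{4q_i}\Bigr\},\qquad D_\tau(p,q)=h(p,q)+X_\tau(p,q).$$

The next lemma refines the standard comparison between KL and Hellinger under bounded likelihood ratios [5, 7].

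**Lemma 1 (Comparison inequalities).** *Let $p,q,q'$ be probability vectors.*

*(i) $D_\infty\lesssim\mathrm{KL}\lesssim D_\infty$, $\;D_\tau\le(1+4\tau)h$, and $D_L\le D_R\le L\,D_L$.*

*(ii) If $q'\ge\theta q$ coordinatewise, with $0<\theta\le1$, then $X_\tau(p,q')\le X_\tau(p,q)+4\log(1/\theta)\,h(p,q')$.*

*(iii) $D_L(p,q')\lesssim D_L(p,q)+\Lambda^2h(q,q')$.*

*(iv) $\operatorname{cost}(A)\lesssim\sum_{x\in A}D_R(x,q)$ for every nonempty $A\subseteq P$.*

*(v) For disjoint nonempty $A,A'\subseteq P$,*
$$\operatorname{cost}(A\cup A')-\operatorname{cost}(A)-\operatorname{cost}(A')\lesssim R\,|A|\,h(m(A),m(A')).$$

*Proof.* If $p_i>4q_i$, then $(\sqrt{p_i}-\sqrt{q_i})^2\ge p_i/4$. Hence
$$\sum_{i:\,p_i>4q_i}p_i\le4h(p,q).\tag{2}$$

(i) The ratio of $u\log u-u+1$ to $(\sqrt u-1)^2+u\max\{0,\log(u/4)\}$ extends to a positive continuous function on $[0,\infty)$ and tends to $1$ at infinity. Taking $u=p_i/q_i$ and summing with weights $q_i$ gives the first claim. If $q_i=0<p_i$ for some $i$, both divergences are infinite. The second claim follows from (2), and the third from $R=L^2$.

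(ii) Only coordinates with $p_i>4q'_i$ contribute to $X_\tau(p,q')$. On these, replacing $q$ by $q'$ raises the logarithm by at most $\log(1/\theta)$. Now apply (2).

(iii) Coordinates with $q_i\le4q_i'$ are treated as in (ii), with $\theta=1/4$. Any other coordinate contributes at most $Lp_i$ to $X_L(p,q')$. If $p_i\ge4\Lambda q_i$, this is exactly its contribution to $X_L(p,q)$, and otherwise it is at most $4L\Lambda q_i$. Applying (2) to the pair $(q,q')$, we obtain
$$X_L(p,q')\le X_L(p,q)+4\log4\cdot h(p,q')+16L\Lambda\,h(q,q'),$$
which implies the claim.

(iv) Let $q'=(q+m(A))/2$. Each $x\in A$ satisfies $x\le2nq'$, so $D_\infty(x,q')=D_R(x,q')$. By (i) and (ii),
$$\mathrm{KL}(x\,\|\,q')\lesssim D_R(x,q)+h(q,q').$$
Convexity gives $|A|\,h(q,q')\le\sum_{x\in A}h(x,q)$. Sum over $A$ and use (1).

(v) Let $q,q',\bar q$ be the means of $A$, $A'$ and $A\cup A'$. By (1), the left side equals $|A|\,\mathrm{KL}(q\|\bar q)+|A'|\,\mathrm{KL}(q'\|\bar q)$. Since $q,q'\le n\bar q$, part (i) bounds this by a constant times $R\bigl(|A|\,h(q,\bar q)+|A'|\,h(q',\bar q)\bigr)$. By convexity, each term in the parentheses is at most $|A|\,h(q,q')$. ∎

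**Remark 1 (Hellinger clustering loses a logarithm).** Take $m$ copies of $(1,0,0)$, $m$ copies of $(1-5/m,5/m,0)$ and one copy of $(0,0,1)$, with $k=2$. Isolating the last point has KL cost $O(1)$ and Hellinger cost at least $5/2$. Attaching it to one of the two large groups has Hellinger cost at most $2$ and KL cost at least $\log m$. An exact Hellinger optimum can therefore be worse than $\mathrm{OPT}$ by a factor $\Omega(\log n)$.

## 3 Approximation below the logarithmic ratio

If $\mathrm{OPT}=0$, grouping identical points is optimal. If $\mathrm{OPT}_1\le2\,\mathrm{OPT}$, a single cluster is a $2$-approximation. We assume from now on that neither case occurs, so in particular $n>k$.

**Definition 3 (Price, budget and reference clustering).** Let $k_0\ge2$ be the least integer with $\mathrm{OPT}_{k_0}\le2\,\mathrm{OPT}$. The *price* $\lambda$ is the integer power of two with
$$\lambda\le\frac{\mathrm{OPT}}{k-k_0+1}<2\lambda,$$
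and the *budget* is $\ell=\lfloor(k+k_0)/2\rfloor$. Since $\mathrm{OPT}_{k_0-1}-\mathrm{OPT}_k>\mathrm{OPT}$, some $k^*\in[k_0,k]$ satisfies $\mathrm{OPT}_{k^*-1}-\mathrm{OPT}_{k^*}\ge\lambda$. The *reference clustering* is a fixed optimal partition into $k^*$ parts.

The reference clustering has cost at most $2\,\mathrm{OPT}$, and merging any two of its clusters raises the cost by at least $\lambda$. The budget leaves room on both sides:
$$\ell-k_0+1>\frac{\mathrm{OPT}}{4\lambda},\qquad \frac{\mathrm{OPT}}{4\lambda}<k-\ell+1\le\frac{\mathrm{OPT}}{\lambda}.\tag{3}$$
The algorithm tries all possible values of $\lambda$ and $\ell$, so we treat them as known. The reference clustering appears only in the analysis.

**Definition 4 (Local scale).** The *scale* of a probability vector $p$ is
$$r_p=\min\bigl\{r>0:\ r\cdot\#\{x\in P:h(p,x)\le r\}\ge\lambda\bigr\}.$$
For $a,x\in P$, we say that $a$ is *below* $x$, and write $a\prec x$, if $r_a<\Lambda^{-3}r_x$.

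**Remark 2.** The closed ball of radius $r_p$ around $p$ contains at least $\lambda/r_p$ input points, and the open ball contains at most $\lambda/r_p$. Inclusion of balls gives $r_p\le2r_q+2h(p,q)$. In particular,
$$a\prec x\quad\Longrightarrow\quad r_x\le4h(x,a).\tag{4}$$

**Theorem 1 (Square-root-logarithmic approximation).** *There is a randomized algorithm that, given $P$ and $k$, returns a partition of $P$ into at most $k$ parts whose cost is*
$$O(\sqrt{\log n})\cdot\mathrm{OPT}$$
*with probability at least $1/2$. Its expected running time is polynomial in $n$, $d$ and $\log(2/h_{\min})$, where $h_{\min}$ is the least nonzero value of $h$ between input points.*

For rational inputs, $\log(2/h_{\min})$ is at most linear in the input length. Repeating the algorithm and keeping the cheapest partition makes the failure probability exponentially small. We prove three lemmas and then combine them.

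### 3.1 A Hellinger clustering that respects scales

**Lemma 2 (Skeleton).** *Given $\lambda$ and $\ell$, one can compute in polynomial time a set $F\subseteq P$ with $|F|\le\ell$ and a map $f:P\to F$ with the following properties. Call $x$* matched *if $r_{f(x)}\ge\Lambda^{-15}r_x$. Then $h(x,f(x))\le\Lambda r_x$ for every $x$, and with probability at least $3/4$,*
$$\sum_{x\in P}h(x,f(x))\lesssim\mathrm{OPT},\qquad \sum_{x\text{ unmatched}}D_L(x,f(x))\lesssim\mathrm{OPT}.\tag{5}$$

*Proof.* Give each point the penalty $\pi_x=\min\{D_L(x,a):a\prec x\}$, with $\min\emptyset=\infty$. For a parameter $\mu\in[0,L\lambda]$, consider the following process.

Variables $\alpha_x$, $x\in P$, start at zero and grow at unit speed. The *load* of $a\in P$ is
$$\sum_{x:\,a\not\prec x}\max\{0,\alpha_x-h(x,a)\},$$
and $x$ *contributes* to $a$ if it has a positive term in this sum. The point $a$ becomes *tight* at the time $t_a$ when its load reaches $\mu$. The variable $\alpha_x$ stops as soon as $\alpha_x=\pi_x$, or some tight $a\not\prec x$ has $h(x,a)\le\alpha_x$. In the second case, $a$ is called a *witness* of $x$.

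No load ever exceeds $\mu$. Since $x\not\prec x$, every variable stops by time $\mu$. From now on, $\alpha_x$ denotes the final value.

**Step 1: The variables are bounded by the scales.** We show that
$$\alpha_x\lesssim L^2r_x.\tag{6}$$
Put $T_x=(1+L)r_x$. There are at least $\lambda/r_x$ points $y$ with $h(x,y)\le r_x$. Each has $r_y\le4r_x$, so $x\not\prec y$. If all of them had $\alpha_y>T_x$, the load of $x$ would exceed $L\lambda$. Hence one such $y$ stops by time $T_x$.

Let $a$ be the witness of $y$, or the point attaining its penalty. Then $h(x,a)\le4T_x$, and either $a$ is tight by time $T_x$ or $r_a<4\Lambda^{-3}r_x$. In the latter case, apply the same argument once more, starting from $a$. In all cases we reach a point $a'$ with $h(x,a')\le16T_x$ that is tight by time $T_x$ or below $x$.

If $a'\prec x$, then $\alpha_x\le\pi_x\le16(1+4L)T_x$. Otherwise the stopping rule gives $\alpha_x\le16T_x$. This proves (6).

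**Step 2: Comparison with the optimum.** We show that, for an absolute constant $C_0$,
$$\sum_x\alpha_x\le C_0\,\mathrm{OPT}+\mu k_0.\tag{7}$$
Take a cluster of an optimal $k_0$-clustering, with mean $q$, and write $\kappa_x=\mathrm{KL}(x\|q)$ for its members. Members with $\alpha_x\le\kappa_x$ need no further argument. Let $A'$ be the set of the others. If it is nonempty, choose $a\in A'$ with least $\kappa_a$. Then $h(x,a)\le4\kappa_x$ on $A'$, and (6) gives $h(a,q)\le\kappa_a<\alpha_a\le\Lambda r_a$.

Over the points $x\in A'$ with $a\not\prec x$, the sum of $\alpha_x-4\kappa_x$ is at most the load of $a$, hence at most $\mu$. If $x\in A'$ and $a\prec x$, then Lemma 1(iii) and (4) give
$$\alpha_x\le D_L(x,a)\lesssim\kappa_x+\Lambda^3r_a\le\kappa_x+r_x\le17\kappa_x.$$
Summing over the clusters proves (7).

**Step 3: Selecting centers for a fixed $\mu$.** Let $F_\mu$ be a maximal set of tight points such that no point contributes to two of them. Each $x$ is either connected to some $\sigma(x)\in F_\mu$ or penalized, according to the first rule that applies.

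1. If $x$ contributes to a member of $F_\mu$, let $\sigma(x)$ be that member.
2. If $x$ has a witness in $F_\mu$, let $\sigma(x)$ be that witness.
3. If $x$ has a witness $a\notin F_\mu$, then by maximality some $y$ contributes both to $a$ and to some $a'\in F_\mu$. Let $\sigma(x)=a'$.
4. Otherwise $\alpha_x=\pi_x$, and $x$ is penalized.

In rule 3 we have $\alpha_y\le t_a\le\alpha_x$, so $h(x,a')\le9\alpha_x$. Moreover, $r_a\le2r_y+2\alpha_y\le\Lambda r_y$ by (6), and therefore
$$r_{a'}\ge\Lambda^{-3}r_y\ge\Lambda^{-4}r_a\ge\Lambda^{-7}r_x.$$
Thus every connected point satisfies $r_{\sigma(x)}\ge\Lambda^{-7}r_x$.

Define the *charge* $v(x)$ to be $h(x,\sigma(x))$ if $x$ is connected, and $\pi_x$ if it is penalized. Then $v(x)\le9\alpha_x$. This remains true after adding to $v(x)$ nine times the contribution of $x$ to $F_\mu$. These contributions total $\mu|F_\mu|$, so (7) yields
$$\sum_xv(x)\le9C_0\,\mathrm{OPT}+9\mu\,(k_0-|F_\mu|).\tag{8}$$

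**Step 4: Meeting the budget.** For $\mu=0$ we have $|F_\mu|=n>\ell$. For $\mu=L\lambda$, inequalities (8) and (3) give
$$|F_\mu|-k_0\le\frac{C_0\,\mathrm{OPT}}{L\lambda}<\ell-k_0+1,$$
so $|F_\mu|\le\ell$. Bisection finds $\mu_1,\mu_2$ with $|\mu_1-\mu_2|\le\lambda/n$ whose solutions $(F_i,\sigma_i,v_i)$ satisfy $|F_1|\le\ell<|F_2|$. Choose $w_1,w_2\ge0$ with $w_1+w_2=1$ and $w_1|F_1|+w_2|F_2|=\ell$. Averaging (8) and using $k_0\le\ell$, we get
$$\sum_x\bigl(w_1v_1(x)+w_2v_2(x)\bigr)\le9C_0\,\mathrm{OPT}+9n|\mu_1-\mu_2|\lesssim\mathrm{OPT}.\tag{9}$$

If $w_1\ge1/2$, keep the first solution and set $F=F_1$. Otherwise proceed as follows. For $a\in F_1$, consider the points $x$ that are connected in both solutions and have $\sigma_1(x)=a$. If there are any, let $x_a$ minimize $h(a,\sigma_2(x))$ among them, and put $g(a)=\sigma_2(x_a)$. Choose $U\subseteq F_2$ of size $|F_1|$ containing every $g(a)$.

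Open $F_1$ with probability $w_1$, and open $U$ otherwise. In addition, open a uniformly random subset of $F_2\setminus U$ of size $\ell-|F_1|$. Let $F$ be the set of open points. Then $|F|\le\ell$, and each member of $F_2$ is closed with probability at most $w_1$.

A point $x$ follows the second solution if it is penalized there or $\sigma_2(x)$ is open. Failing that, it follows the first solution under the corresponding condition. If both fail, then $U$ is open, and we connect $x$ to $g(a)$, where $a=\sigma_1(x)$. In that case
$$h(x,g(a))\le2h(x,a)+2h(a,\sigma_2(x))\lesssim v_1(x)+v_2(x).$$
Since $r_a\le2r_{x_a}+2v_1(x_a)\le\Lambda r_{x_a}$, we also have
$$r_{g(a)}\ge\Lambda^{-7}r_{x_a}\ge\Lambda^{-8}r_a\ge\Lambda^{-15}r_x.$$

The expected final charge of $x$ is $\lesssim v_2(x)+w_1v_1(x)$. As $w_2>1/2$, inequality (9) and Markov's inequality show that the total charge is $\lesssim\mathrm{OPT}$ with probability at least $3/4$. By (6), the charge of $x$ is always $\lesssim L^2r_x$.

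**Step 5: Assigning the penalized points.** For a connected point, let $f(x)$ be its center. Such a point is matched and satisfies $h(x,f(x))\le\Lambda r_x$.

Treat the penalized points in order of increasing scale. If $a\prec x$ attains $\pi_x$, set $f(x)=f(a)$. By induction $h(a,f(a))\le\Lambda r_a$, so Lemma 1(iii) and (4) give
$$h(x,f(x))\le D_L(x,f(x))\lesssim\pi_x+\Lambda^3r_a\le\pi_x+r_x\le5\pi_x.$$
Because $\pi_x\lesssim L^2r_x$, this implies $h(x,f(x))\le\Lambda r_x$ and completes the induction. Both sums in (5) are now bounded by a constant times the total charge. ∎

### 3.2 Condensed clusters

Assume that (5) holds. For $a\in F$, define its *core* as
$$\{x\in P:\ f(x)=a,\ h(x,a)\le r_a/\Lambda\}.$$
The *base center* $b_a$ is the mean of the core, or $a$ itself if the core is empty. We write $b(x)=b_{f(x)}$.

By convexity, $h(a,b_a)$ is at most the average of $h(x,a)$ over a nonempty core, and hence at most $r_a/\Lambda$. The points outside the core that are assigned to $a$ lie farther away than this. Consequently,
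$$h(a,b_a)\le r_a/\Lambda,\qquad\sum_xh(x,b(x))\le4\sum_xh(x,f(x))\lesssim\mathrm{OPT}.\tag{10}$$
The cost of serving $x$ from the base centers is
$$e_x=\min_{a\in F}D_R(x,b_a).$$

**Definition 5 (Condensed and dispersed clusters).** Let $\kappa_x$ be the KL divergence from $x$ to the mean of its reference cluster, and put $s_x=\kappa_x+h(x,f(x))$. A reference cluster $A$ is *condensed* if $\sum_{x\in A}s_x\le\lambda/\Lambda^4$, and *dispersed* otherwise.

Since $\sum_xs_x\lesssim\mathrm{OPT}$, inequality (3) gives
$$\#\{\text{dispersed clusters}\}\lesssim\Lambda^4\,(k-\ell+1).\tag{11}$$

**Lemma 3 (Points served by the base centers).** *The sum of $e_x$ over all points that are unmatched or lie in a condensed cluster is $\lesssim L\cdot\mathrm{OPT}$.*

*Proof.* **Step 1: Unmatched points.** For such a point, (4) gives $\Lambda r_{f(x)}\le r_x\le4h(x,f(x))$. By Lemma 1(i), (iii) and (10),
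$$e_x\le L\,D_L(x,b(x))\lesssim L\bigl(D_L(x,f(x))+\Lambda r_{f(x)}\bigr)\lesssim L\,D_L(x,f(x)).$$
Sum this using (5).

**Step 2: Separation.** Let $A$ be a condensed cluster with mean $q$, and put $\rho=\lambda/|A|$. Let $y$ belong to another reference cluster, with mean $q'$. Merging the two clusters costs at least $\lambda$, so Lemma 1(v) gives $\rho\lesssim R\,h(q,q')$.

Removing $y$ from its cluster saves at least $\kappa_y$. By Lemma 1(v), adding it to $A$ costs $\lesssim R\,h(y,q)$. Optimality of the reference clustering therefore forces $\kappa_y\lesssim R\,h(y,q)$. As $h(q,q')\le2h(y,q)+2\kappa_y$, we conclude that $\rho\lesssim R^2h(y,q)$. Hence
$$\text{every input point within }12\rho/\Lambda\text{ of }q\text{ belongs to }A.\tag{12}$$
At least half of $A$ lies within $2\rho$ of $q$, so also $r_q\le2\rho$.

**Step 3: Inner points.** Call $x\in A$ *inner* if $s_x\le\rho/\Lambda^2$. By Markov's inequality, at least half of $A$ is inner.

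Let $x$ be inner and $a=f(x)$. Then $h(a,q)\le\rho/\Lambda$, so $r_a\le5\rho$. By (12), the ball of radius $\rho/\Lambda$ around $a$ contains at most $|A|$ input points, so $r_a>\rho/\Lambda$. The lower bound shows that $x$ belongs to the core of $a$. The upper bound shows that this core lies within $12\rho/\Lambda$ of $q$, and is therefore contained in $A$.

Cores are disjoint, and each is served best by its own mean. Thus
$$\sum_{x\text{ inner}}e_x\lesssim\sum_{x\text{ inner}}\mathrm{KL}(x\,\|\,b(x))\le\sum_{x\in A}\kappa_x.\tag{13}$$

**Step 4: Outer points.** By (13),
$$\sum_{x\text{ inner}}h(b(x),q)\le4\sum_{x\in A}\kappa_x\le4|A|\rho/\Lambda^4.$$
Some base center $b$ therefore has $h(b,q)\le8\rho/\Lambda^4$. If $x\in A$ is not inner, Lemma 1(i) and (iii) give
$$e_x\le L\,D_L(x,b)\lesssim L(\kappa_x+\rho/\Lambda^2)\lesssim L\,s_x.$$
Together with (13), this yields $\sum_{x\in A}e_x\lesssim L\sum_{x\in A}s_x$. Summing over the condensed clusters finishes the proof. ∎

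### 3.3 Candidates for dispersed clusters

We do not try to locate the means of the dispersed clusters. Instead, we generate a pool in which each of them has a short list of substitutes.

**Definition 6 (Predictive pool).** Let $\delta>0$ and $t=\lceil L/\delta\rceil$. For a probability vector $p$, let $\nu_p$ be the law of the word $\omega=(Y_1,\dots,Y_j)$, where $j$ is uniform on $\{0,\dots,t-1\}$ and the letters are drawn independently from $p$. Put
$$c(\omega)=\frac{\sum_{z\in P}w_z\,z}{\sum_{z\in P}w_z},\qquad w_z=\prod_{i=1}^jz_{Y_i},$$
with an arbitrary value if the denominator vanishes. The *$\delta$-pool* consists of $N=\lceil\Lambda^3\rceil$ independent copies of $c(\omega)$, $\omega\sim\nu_x$, for each $x\in P$.

**Lemma 4 (Covering).** *Fix $G\subseteq P$, and suppose that some $q$ satisfies $\mathrm{KL}(x\|q)\le\delta$ for all $x\in G$. With probability at least $1-|G|/(8n)$, the $\delta$-pool contains a list of at most $N$ vectors such that every $x\in G$ has $\mathrm{KL}(x\|c)\le2L\delta$ for some $c$ in the list.*

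*Proof.* **Step 1: A point is likely to be covered by its own candidate.** The vector $c(\omega)$ is the conditional law of the next letter under the mixture $\frac1n\sum_{z\in P}z^{\otimes t}$. By the chain rule,
$$\mathbb E_{\omega\sim\nu_x}\mathrm{KL}(x\,\|\,c(\omega))=\frac1t\,\mathrm{KL}\Bigl(x^{\otimes t}\,\Big\|\,\frac1n\sum_{z\in P}z^{\otimes t}\Bigr)\le\frac{\log n}{t}\le L\delta.$$
The event $E_x=\{\omega:\mathrm{KL}(x\|c(\omega))\le2L\delta\}$ thus has $\nu_x(E_x)\ge1/2$.

**Step 2: One candidate covers many points.** For $x\in G$ we have $\mathrm{KL}(\nu_x\|\nu_q)\le(t-1)\delta\le L$. Let $G'\subseteq G$ be nonempty, and let $\bar\nu$ be the average of $\nu_x$ over $G'$. Identity (1), applied to these laws, shows that the average of $\mathrm{KL}(\nu_x\|\bar\nu)$ over $G'$ is at most $L$.

The data processing inequality for the event $E_x$ gives
$$\mathrm{KL}(\nu_x\,\|\,\bar\nu)\ge\frac12\log\frac1{\bar\nu(E_x)}-\log2.$$
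By Jensen's inequality, the average of $\bar\nu(E_x)$ over $G'$ is therefore at least $1/(4\Lambda^2)$.

**Step 3: Iteration.** In round $i=1,\dots,N$, let $G'$ be the uncovered part of $G$. If it is nonempty, choose a uniformly random point of $G'$ and add its $i$-th pool vector to the list. Conditionally on the earlier rounds, the underlying word has law $\bar\nu$.

Each round therefore covers, in expectation, at least a fraction $1/(4\Lambda^2)$ of $G'$. The expected number of points left at the end is at most $|G|e^{-\Lambda/4}\le|G|/(8n)$. This also bounds the probability that no suitable list exists. ∎

### 3.4 Proof of Theorem 1

Compute the skeleton and the base centers. Generate the $\delta$-pool for each $\delta$ in the grid
$$\{2^j\lambda/n:\ 0\le j\le\lceil\log_2(4n^2)\rceil\},$$
which has $O(R)$ elements. Since $\kappa_x\le2\,\mathrm{OPT}\le4n\lambda$, there is a least grid value $\delta_x\ge\kappa_x$, and $\delta_x\le2\kappa_x+\lambda/n$.

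Group the points according to their reference cluster and the value of $\delta_x$. The groups are disjoint, so the conclusion of Lemma 4 holds for all of them with probability at least $7/8$. We work on the intersection of this event with (5), which has probability greater than $1/2$.

**Step 1: Choosing patches.** A *patch* is a pair $(z,c)$, where $z\in P$ and $c$ is a pool vector. For a set $\mathcal C$ of patches, define
$$\phi_x(\mathcal C)=\begin{cases}\min\Bigl\{e_x,\ \min\limits_{(z,c)\in\mathcal C}\bigl(L\,h(x,z)+\mathrm{KL}(x\|c)\bigr)\Bigr\}&\text{if }x\text{ is matched},\\ e_x&\text{otherwise},\end{cases}$$
and let $\Phi(\mathcal C)=\sum_x\phi_x(\mathcal C)$.

For each dispersed cluster, take its member $z$ with least $\kappa_z$, and pair it with every vector in the lists of that cluster's groups. Call the resulting set of patches $\mathcal C^*$. Every member $x$ of the cluster has $h(x,z)\le4\kappa_x$, so the matched members have $\phi_x(\mathcal C^*)\lesssim L(\kappa_x+\lambda/n)$. Lemma 3 accounts for all other points. With (11), this gives
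$$\Phi(\mathcal C^*)\lesssim L\cdot\mathrm{OPT},\qquad|\mathcal C^*|\lesssim R\Lambda^7(k-\ell+1).$$

Put $M=\lceil\Lambda^8\rceil$. Starting from $\mathcal C=\emptyset$, the algorithm adds the patch that decreases $\Phi$ the most, and does so $M(k-\ell+1)\ge L|\mathcal C^*|$ times.

We use the standard analysis of the greedy rule [17]. At any stage, the individual gains of the members of $\mathcal C^*$ add up to at least $\Phi(\mathcal C)-\Phi(\mathcal C^*)$. While this difference is positive, each step removes at least a fraction $1/|\mathcal C^*|$ of it. By Lemma 1(i) and (10), $\Phi(\emptyset)\lesssim R\cdot\mathrm{OPT}$. The final set therefore satisfies
$$\Phi(\mathcal C)\le\Phi(\mathcal C^*)+e^{-L}\Phi(\emptyset)\lesssim L\cdot\mathrm{OPT}.\tag{14}$$

**Step 2: Giving each patch a host.** Each point with $\phi_x(\mathcal C)<e_x$ becomes a *user* of one patch attaining $\phi_x(\mathcal C)$. Patches without users are discarded.

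For a remaining patch $(z,c)$, let $y$ be its user with least $h(y,z)+h(y,b(y))$. The *host* of the patch is $a=f(y)$. For every user $x$ of this patch, the path $x,z,y,b_a$ gives
$$h(x,b_a)\lesssim h(x,z)+h(x,b(x)).\tag{15}$$

The vector $c$ is not far from its host. Indeed, $h(y,c)\le e_y\lesssim R\,h(y,b_a)$. Since $y$ is matched, Lemma 2 and (10) give $h(y,b_a)\le2\Lambda r_y+2r_a/\Lambda\lesssim\Lambda^{16}r_a$. Hence
$$h(c,b_a)\le\Lambda^{17}r_a.\tag{16}$$

**Step 3: Forming at most $k$ centers.** For each $a\in F$, split the patches hosted by $a$ into as few *batches* of size at most $M$ as possible. If $a$ hosts no patch, give it one empty batch.

A host with $n_a\ge1$ patches has $1+\lfloor(n_a-1)/M\rfloor$ batches. Since $\sum_an_a\le M(k-\ell+1)$, the floor terms add up to at most $k-\ell$. There are thus at most $|F|+k-\ell\le k$ batches.

Put $\theta=1/(\Lambda^{18}M)$. A batch $B$ hosted by $a$ receives the center
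$$q_B=(1-\theta|B|)\,b_a+\theta\sum_{(z,c)\in B}c.$$
Then $q_B\ge b_a/2$, and $q_B\ge\theta c$ for each patch $(z,c)\in B$. Convexity and (16) give
$$h(q_B,b_a)\le\frac{|B|}{M}\cdot\frac{r_a}{\Lambda}.\tag{17}$$

Send each user to the batch containing its patch. Send every other point $x$ to any batch whose host attains $e_x$. This is the output partition. We denote by $q(x)$ the center of the batch of $x$, and by $\tilde b(x)$ the base center of its host.

**Step 4: Moving the centers is cheap.** Consider the points sent to a batch $B$ with host $a$. If $h(x,a)\ge r_a$, then (10) and (17) give
$$h(x,b_a)\ge r_a/2-r_a/\Lambda\ge h(q_B,b_a).$$
By Remark 2, at most $\lambda/r_a$ points have $h(x,a)<r_a$. Summed over these points, $h(q_B,b_a)$ amounts to at most $\lambda|B|/M$. Over all batches this is at most $\lambda(k-\ell+1)\le\mathrm{OPT}$, by (3). Consequently, for every $S\subseteq P$,
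$$\sum_{x\in S}h(x,q(x))\lesssim\sum_{x\in S}h(x,\tilde b(x))+\mathrm{OPT}.\tag{18}$$

**Step 5: The total cost.** If $x$ is not a user, then $D_R(x,\tilde b(x))=e_x=\phi_x(\mathcal C)$. Since $q(x)\ge\tilde b(x)/2$, Lemma 1(ii) gives
$$D_R(x,q(x))\lesssim e_x+h(x,q(x)).$$
By (18), these points contribute $\lesssim\Phi(\mathcal C)+\mathrm{OPT}$ in total.

If $x$ uses the patch $(z,c)$, then $q(x)\ge\theta c$ and $\log(1/\theta)\lesssim L$. Lemma 1(i) and (ii) give
$$D_R(x,q(x))\lesssim\mathrm{KL}(x\|c)+L\,h(x,q(x)).$$
By (18), (15) and (10), the users contribute $\lesssim\Phi(\mathcal C)+L\cdot\mathrm{OPT}$ in total.

With (14), we obtain $\sum_xD_R(x,q(x))\lesssim L\cdot\mathrm{OPT}$. Applying Lemma 1(iv) to each part shows that the output partition has cost $O(\sqrt{\log n})\cdot\mathrm{OPT}$. The running time is verified in Section 4. ∎

**Remark 3 (Origin of the square root).** Mixing a candidate into a center with weight $e^{-O(L)}$ costs a factor $L$. Replacing a true center by predictive distributions costs a factor $(\log n)/L$, and so does passing from $D_L$ to $D_R$. Each factor multiplies a quantity of total size $O(\mathrm{OPT})$, and none multiplies another. The choice $L=\sqrt{\log n}$ balances them.

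The theorem extends to weighted points and to count data. For nonnegative vectors, let $I(x\|q)=\sum_i\bigl(x_i\log(x_i/q_i)-x_i+q_i\bigr)$ be the generalized KL divergence.

**Corollary 1 (Weights and unnormalized vectors).** *Consider $n$ nonnegative vectors with positive weights $w_x$ satisfying $w_{\max}/w_{\min}\le n^{O(1)}$. The problem of choosing $k$ centers to minimize $\sum_xw_x\min_jI(x\|q_j)$ has a randomized polynomial-time $O(\sqrt{\log n})$ approximation.*

*Proof.* Replace $x$ by $\lceil w_x/w_{\min}\rceil$ unweighted copies. After rescaling, this changes the cost of every set of centers by a factor of at most $2$, and leaves $n^{O(1)}$ points.

Let $S=2\max_x\|x\|_1$, which we may assume positive, and set $\hat x=(x,\,S-\|x\|_1)/S$. This affine map produces probability vectors and preserves means. For $q$ in the convex hull of the inputs, write $u=\|x\|_1$ and $v=\|q\|_1$. Then
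$$S\cdot\mathrm{KL}(\hat x\,\|\,\hat q)=I(x\|q)+I(S-u\,\|\,S-v).$$
The last term is at most $(u-v)^2/(S-v)\le2(u-v)^2/S$. The log-sum inequality gives $I(x\|q)\ge I(u\|v)\ge(u-v)^2/S$. Hence $S\cdot\mathrm{KL}(\hat x\|\hat q)$ lies between $I(x\|q)$ and $3I(x\|q)$. Apply Theorem 1 to the vectors $\hat x$, and return the means of the resulting clusters. ∎

## 4 The clustering procedure

We now collect the algorithm and bound its running time. If $\mathrm{OPT}>0$, some optimal cluster contains two different vectors, so $h_{\min}/2\le\mathrm{OPT}\le n\log n$.

For every power of two $\lambda\in[h_{\min}/(4n),\,n\log n]$ and every $\ell\in\{1,\dots,k\}$, the algorithm performs the following steps.

1. Compute the local scales and the skeleton of Lemma 2. Abandon the guess if $|F_\mu|>\ell$ at $\mu=L\lambda$.
2. Compute the base centers.
3. Generate the predictive pools.
4. Select $M(k-\ell+1)$ patches greedily.
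5. Form the batches and the associated partition.

Every completed run yields at most $k$ parts, whether or not the guess is correct. The algorithm returns the cheapest among these partitions and the partition with a single part.

The skeleton requires $O(\log n)$ runs of the process in Lemma 2, each with $O(n^2)$ events. Since $\Lambda=n^{o(1)}$, there are $n^{2+o(1)}$ patches and at most $n^{1+o(1)}$ greedy steps.

The words in Definition 6 can be very long, but they need not be written down, because $c(\omega)$ depends only on the letter counts. These counts can be drawn with $d-1$ binomial variables, each generated in constant expected time [11, Chapter X]. The total expected time is polynomial, as claimed in Theorem 1.

## 5 Conclusions

KL $k$-means can be approximated within $O(\sqrt{\log n})$ in randomized polynomial time, with no assumption on the input distributions, no additive error and no extra clusters. The logarithmic loss of Hellinger clustering is therefore not inherent in the problem. The improvement comes from treating a center as a mixture that can hold many lightly weighted components. Local scales determine how far a center can afford to move, and predictive distributions supply the components.

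We do not prove that the exponent $1/2$ is optimal. We have also made no attempt to optimize the constants, which are too large for practical use. It would be interesting to find a deterministic algorithm with the same ratio, and to extend the method to other unbounded Bregman divergences, such as the Itakura–Saito divergence.
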